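# Sharp Dynamic Regret for Online Non-Convex Learning via Work Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddouche, Wintenberger and Guedj bound the dynamic regret for non-convex Lipschitz losses in terms of the path drawn by an optimisation oracle. This path can have linear length even when one fixed point is nearly optimal in every round. We compete instead with every path through lists of at most $k$ candidates in $\mathbb R^d$, such as the past answers of the oracle. Let $\kappa=\min\{d,\log k\}$. Our first algorithm has regret $O(\sqrt{\kappa T(1+P_T)})$ without knowing the path length $P_T$, and we prove a matching lower bound. This determines the minimax universal dynamic regret for non-convex Lipschitz losses up to an absolute constant. Our second algorithm has worst-case dynamic regret linear in the length of the shortest path through the minimisers, with a factor $O((\kappa+\log T)\sqrt{\log T})$. We show that a factor $d\sqrt{\log T}$ is unavoidable in general.

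## 1 Introduction

In online learning, a learner picks a point $\hat x_t$ in a set $\mathcal K\subset\mathbb R^d$, discovers a loss $\ell_t$ and pays $\ell_t(\hat x_t)$, for $t=1,\dots,T$. Its *static regret* is the excess of its total loss over that of the best fixed point. For convex $G$-Lipschitz losses on a convex set of diameter $D$, gradient descent has static regret $O(GD\sqrt T)$ (Zinkevich, 2003). Without convexity, one can follow a linearly perturbed leader (Agarwal et al., 2019; Suggala and Netrapalli, 2020; Charikar et al., 2026). Gaussian perturbations give $2GD\sqrt{dT}$ (Hazan, Algorithm 40).

**Dynamic regret.** In a changing environment, the learner is compared with a sequence $u=(u_t)$ or with the successive minima:

$$\operatorname{Regret}_T(u)=\sum_{t=1}^T\big(\ell_t(\hat x_t)-\ell_t(u_t)\big),\qquad \operatorname{D-Regret}_T=\sum_{t=1}^T\Big(\ell_t(\hat x_t)-\min_{\mathcal K}\ell_t\Big).$$

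These are the *universal* and the *worst-case* dynamic regret. The difficulty of a comparator is measured by its path length $P_T(u)=\sum_{t<T}\|u_{t+1}-u_t\|$. We write $\bar P(u)=D+P_T(u)$, which lies in $[D,DT]$. For convex losses, the optimal universal rate is $G\sqrt{TD\bar P(u)}$ (Zhang et al., 2018).

**Non-convex losses and oracles.** Suppose that after round $t$ an oracle returns a point $\nu_t$ with $\ell_t(\nu_t)\le\min_{\mathcal K}\ell_t+\xi$. Haddouche et al. (2023, Theorem 2.2) show that their optimistically tempered gradient descent with step $\eta$ satisfies

$$\mathbb E\operatorname{D-Regret}_T\le\frac{D^2+2DP_T(\nu)}{2\eta}+\frac{\eta G^2T}{2}+\xi T.\tag{1}$$

This bound does not depend on $d$. The best step, which depends on $P_T(\nu)$, turns it into $G\sqrt{T(D^2+2DP_T(\nu))}+\xi T$.

**Which path should be paid for?** The oracle's path is unstable for non-convex losses. Take two points $a,a'$ at distance $D$, and set

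$$\ell_t(x)=G\|x-a\|\quad(t\text{ odd}),\qquad \ell_t(x)=G\min\{\|x-a\|+D/T,\ \|x-a'\|\}\quad(t\text{ even}).$$

An exact oracle alternates between $a$ and $a'$. Then (1) is linear in $T$, and so is the regret of playing the oracle's last answer. Yet staying at $a$ has regret at most $GD$. We therefore keep several candidates and compete with all paths through them.

**Contributions and outline.** Section 2 gives the optimal regret against paths through $k$ candidates. It implies (1) when $k=1$, and it gives the universal rate $G\sqrt{dTD\bar P(u)}$ when the candidates form a net of $\mathcal K$. Section 3 replaces the square-root dependence on $T$ by a polylogarithmic one when the comparator is nearly optimal. With the same oracle as in (1), the regret in the example becomes $O(GD\log^{3/2}T)$. Section 4 contains the lower bounds.

## 2 Online Non-Convex Learning via Perturbed Work Functions

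**Framework.** The set $\mathcal K\subset\mathbb R^d$ is compact, with Euclidean diameter at most $D$. The losses are $G$-Lipschitz on $\mathcal K$, and $T\ge2$. We assume neither convexity nor differentiability. Logarithms are natural unless a base is shown, and ties are broken by a fixed rule.

**Definition 2.1.** A *$k$-list oracle* returns, after round $t$, a non-empty set $S_t\subset\mathcal K$ of at most $k$ points. A *selection* is a sequence $u$ with $u_t\in S_t$ for all $t$. We set

$$\kappa=\min\{d,\log k\},\qquad L_T(u)=\sum_{t=1}^T\Big(\ell_t(u_t)-\min_{\mathcal K}\ell_t\Big).$$

Nothing is assumed about the quality of the listed points. They may come from $k$ restarts of a local method. They may also be the past answers $\{\nu_1,\dots,\nu_t\}$ of the oracle in (1), in which case $\kappa\le\log T$. Losses and lists are fixed in advance, independently of the learner's random draws.

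**Work functions.** The learner plays in $A_t=S_{t-1}$, where $S_0=\{x_0\}$ is an arbitrary singleton in $\mathcal K$. A selection $u$ has a delayed version $v=(x_0,u_1,\dots,u_{T-1})$, with $v_t\in A_t$ and

$$P_T(v)\le\bar P(u),\qquad\sum_t\ell_t(v_t)\le\sum_t\ell_t(u_t)+G\bar P(u).\tag{2}$$

Given a movement cost $c$, the *work function* of metrical task systems (Borodin et al., 1992) is defined by $W_1=0$ on $A_1$ and

$$W_{t+1}(x)=\min_{y\in A_t}\{W_t(y)+\ell_t(y)+c(x,y)\},\qquad x\in A_{t+1}.$$

By induction,

$$(W_T+\ell_T)(v_T)\le\sum_t\ell_t(v_t)+\sum_{t<T}c(v_{t+1},v_t).\tag{3}$$

> **Algorithm 1: Follow the Perturbed Work Function**
>
> If $k=1$, play the only point of $A_t$ in each round. Otherwise:
>
> 1. If $d\le\log k$, let $m=d$ and $\Pi=I_d$. If not, let $m=4\lceil2\log k\rceil$ and draw $\Pi\in\mathbb R^{m\times d}$ with independent $\mathcal N(0,1/m)$ entries.
> 2. Independently, draw $z$ uniformly in the unit ball of $\mathbb R^m$.
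> 3. For $0\le i\le\lfloor\log_4T\rfloor$, let $\lambda_i=6\cdot2^{-i}G\sqrt{\kappa T}$. Maintain the work function $W^i_t$ with cost $\lambda_i\|\Pi(x-y)\|$.
> 4. In round $t$, let $x_t^i$ minimise $W_t^i(x)-\lambda_i\langle z,\Pi x\rangle$ over $A_t$. Play $x_t^i$ with probability proportional to $2^{-i}\exp\big(-\sum_{s<t}\ell_s(x_s^i)/(GD\sqrt T)\big)$.

Each round uses at most $k$ evaluations of the loss and $O(kdm+k^2(m+\log T))$ arithmetic operations.

**Theorem 2.2.** For every selection $u$, Algorithm 1 satisfies

$$\mathbb E\operatorname{Regret}_T(u)\le G\bar P(u)+26\,G\sqrt{\kappa\,TD\,\bar P(u)}.$$

Adding $L_T(u)$ gives a bound on $\mathbb E\operatorname{D-Regret}_T$, which can then be minimised over selections. The bound is dimension-free because $\kappa\le\log k$. For $k\ge2$, its minimum with the trivial bound $GDT$ is optimal up to an absolute constant (Theorem 4.1).

**Role of the path length.** The path is chosen in hindsight, and the algorithm does not know its length. When $S_t=\{\nu_t\}$, we recover the bound $G\bar P(\nu)+\xi T$ for following the oracle, a strategy that Haddouche et al. also discuss. Since $\bar P(\nu)\le\sqrt{TD\bar P(\nu)}$, this is at most the right side of (1) for every $\eta$. The new content of the theorem is the case $k\ge2$.

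**Comparison with literature.** Héliou et al. (2020) and Xu and Zhang (2024) bound non-convex dynamic regret by the variation $V_T=\sum_t\|\ell_{t+1}-\ell_t\|_\infty$. The latter obtain $O(T^{2/3}(1+V_T)^{1/3})$. Such bounds are not comparable with ours in general, and they are linear in the example above.

Algorithm 1 builds on three known ideas. The mean of a linearly perturbed minimiser of a work function is the functional Steiner point of Sellke (2020), who uses it for convex problems. We play the random minimiser itself. The matrix $\Pi$ is a Johnson–Lindenstrauss (1984) projection, and the weighted grid of parameters follows Zhang et al. (2018). Because movement is charged after projection, we only need distortion bounds in expectation. This avoids a union bound over rounds and the resulting $\log T$.

The proof uses a one-round estimate. It combines the smoothing view of perturbations (Abernethy et al., 2014) with a soft-maximum computation like that of Chatterjee (2005).

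**Lemma 2.3.** Let $A\subset\mathbb R^m$ be finite, $f:A\to\mathbb R$ and $\lambda>0$. For $z$ uniform in the unit ball, set $\Phi(f)=\mathbb E\min_{x\in A}\{f(x)-\lambda\langle z,x\rangle\}$, and let $x(z)$ attain the minimum. If $\ell$ is $G'$-Lipschitz on $A$, then

$$\mathbb E\,\ell(x(z))\le\Phi(f+\ell)-\Phi(f)+M,\qquad M=\frac{m\,G'^2\operatorname{diam}A}{2\lambda}.$$

*Proof.* For $\beta>0$, let

$$h(\theta,z)=\frac1\beta\log\sum_{x\in A}\exp\big(\beta(\lambda\langle z,x\rangle-f(x)-\theta\ell(x))\big).$$

Let $X,X'$ be independent points of $A$, drawn with probabilities proportional to the summands. Then

$$\partial_\theta^2h=\frac\beta2\,\mathbb E(\ell(X)-\ell(X'))^2\le\frac{\beta G'^2}2\,\mathbb E\|X-X'\|^2=\frac{G'^2}{\lambda^2}\Delta_zh.$$

The gradient $\nabla_zh$ lies in $\lambda\operatorname{conv}A$. With $\omega$ uniform on the unit sphere, the divergence theorem gives

$$\mathbb E_z\Delta_zh=\frac m2\,\mathbb E\langle\omega,\nabla_zh(\theta,\omega)-\nabla_zh(\theta,-\omega)\rangle\le\frac{m\lambda\operatorname{diam}A}2.$$

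So $F(\theta)=\mathbb E_zh(\theta,z)$ has $F''\le M$, and hence $F(1)+F(-1)-2F(0)\le M$. As $\beta\to\infty$, $F(\theta)\to-\Phi(f+\theta\ell)$. Therefore

$$\Phi(f)-\Phi(f-\ell)\le\Phi(f+\ell)-\Phi(f)+M.$$

Using $x(z)$ as a candidate in the minimum that defines $\Phi(f-\ell)$ shows that the left side is at least $\mathbb E\,\ell(x(z))$. ∎

*Proof of Theorem 2.2.* The case $k=1$ is (2). Let $k\ge2$, so that $\kappa\ge\log2$.

*One value of $\lambda$.* Fix $i$ and $\Pi$, and write $\lambda=\lambda_i$, $W_t=W^i_t$ and

$$\Phi_t(f)=\mathbb E_z\min_{x\in A_t}\{f(x)-\lambda\langle z,\Pi x\rangle\}.$$

Since $\|z\|\le1$, we have $\|\Pi(x-y)\|-\langle z,\Pi x\rangle\ge-\langle z,\Pi y\rangle$. Hence $\Phi_{t+1}(W_{t+1})\ge\Phi_t(W_t+\ell_t)$. Since $\mathbb Ez=0$, we also have $\Phi_1(W_1)=0$ and $\Phi_T(W_T+\ell_T)\le(W_T+\ell_T)(v_T)$.

Let $s_t^-$ and $s_t^+$ be the smallest and largest values of $\|\Pi(x-y)\|/\|x-y\|$ over distinct $x,y\in A_t$. Set both to $1$ if $A_t$ is a singleton. Almost surely $s_t^->0$. The set $\Pi A_t$ has diameter at most $s_t^+D$, and $\ell_t$ induces a $(G/s_t^-)$-Lipschitz function on it. Summing Lemma 2.3 over $t$ and using (3) gives

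$$\sum_t\big(\mathbb E_z\ell_t(x_t^i)-\ell_t(v_t)\big)\le\lambda P_T(\Pi v)+\frac{mG^2D}{2\lambda}\sum_t\frac{s_t^+}{(s_t^-)^2}.\tag{4}$$

*Averaging over $\Pi$.* Suppose that $\Pi$ is Gaussian, and let $n=m/4\ge2$. Each squared ratio is distributed as $Q=\chi_m^2/m$, and

$$\mathbb EQ^n=\prod_{j=0}^{n-1}\Big(1+\frac{2j}m\Big)\le(3/2)^n,\qquad\mathbb EQ^{-n}=\prod_{j=1}^n\Big(1-\frac{2j}m\Big)^{-1}\le2^n.$$

There are at most $k^2\le e^n$ pairs. Bounding a maximum by a sum gives $\|(s_t^+)^2\|_{L^n}\le3e/2$ and $\|(s_t^-)^{-2}\|_{L^n}\le2e$. By Cauchy–Schwarz,

$$\mathbb E\big[s_t^+/(s_t^-)^2\big]\le2e\sqrt{3e/2}<11.$$

Moreover $m\le14\kappa$ and $\mathbb EP_T(\Pi v)\le P_T(v)\le\bar P(u)$. So the expectation of (4) is at most

$$\lambda_i\bar P(u)+77\kappa G^2DT/\lambda_i.\tag{5}$$

This also holds when $\Pi=I_d$, since then $m=\kappa$ and $s_t^\pm=1$.

*Aggregation.* Choose $i$ with $4^i\le\bar P(u)/D<4^{i+1}$, and let $E=G\sqrt{\kappa TD\bar P(u)}$. The two terms of (5) are at most $12E$ and $13E$. Given $(\Pi,z)$, Fact A.1 bounds the learner's expected excess loss over $(x_t^i)_t$ by

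$$GD\sqrt T\big((i+1)\log2+\tfrac18\big)\le\big(\log2+\tfrac18\big)2^iGD\sqrt T\le E,$$

where we used $\log2+\frac18\le\sqrt{\log2}$. Adding the delay cost in (2) finishes the proof. ∎

**Application: arbitrary comparators.** Taking a net as the list removes the restriction to selections.

**Corollary 2.4.** Run Algorithm 1 with every $S_t$ equal to a fixed finite $(D/T)$-net of $\mathcal K$. For every $u\in\mathcal K^T$,

$$\mathbb E\operatorname{Regret}_T(u)\le50\,G\sqrt{d\,TD\,(D+P_T(u))}.$$

*Proof.* Rounding $u$ to the net increases its total loss by at most $GD$, and multiplies $\bar P(u)$ by at most $3$. Apply Theorem 2.2, using $\kappa\le d$, $D\le\bar P(u)\le\sqrt{TD\bar P(u)}$ and $4+26\sqrt3<50$. ∎

The closest earlier result we know is the regret $O(\sqrt{sdT\log T})$ against $s$ shifts, due to Sharma et al. (2020). Approximating $u$ by a piecewise constant sequence turns it into $\tilde O(\sqrt{dT}+(dP_T)^{1/3}T^{2/3})$ when $G=D=1$. Corollary 2.4 improves this polynomially. The recent reductions that reach $\sqrt{TP_T}$ from switching or interval regret (Wang et al., 2026a,b) rely on convexity of the losses.

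## 3 Fast Rates Along the Shortest Path

Theorem 2.2 does not benefit from $L_T(u)$ being small. To exploit this, we replace the perturbation by a regulariser on distributions. We rescale so that $G=D=1$ in the construction and the proofs. Theorem 3.3 and Corollary 3.4 are stated in the original units.

### 3.1 A multiscale entropy

Set

$$b=\sqrt{2\kappa}+\sqrt{2\log T},\qquad J=\lceil\log_2T\rceil,\qquad\varepsilon=2^{-J-1},\qquad\sigma_r=\frac r{2b},\qquad\rho=b^2\sqrt{2\log(1/\varepsilon)}.$$

We write $p(f)$ for the mean of a function $f$ under a distribution $p$.

**Definition 3.0.** For a finitely supported distribution $p$ on $\mathcal K$, let $p^r$ be the density of $p*\mathcal N(0,\sigma_r^2I_d)$. Define

$$R(p)=\int_\varepsilon^1\!\!\int_{\mathbb R^d}p^r\log p^r\,dy\,dr,\qquad B_R(q\mid p)=\int_\varepsilon^1\operatorname{KL}(q^r\|p^r)\,dr.$$

Multiscale entropies on trees appear in Bubeck et al. (2019a). Gaussian smoothing lets us work directly in $\mathbb R^d$, without a tree embedding. We need two properties of $R$, both proved in Appendix B. The first bounds the mean of a Lipschitz loss multiplicatively. Its proof is a chaining argument; see Cesa-Bianchi et al. (2017) for chaining in online learning.

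**Lemma 3.1.** Let $p,q$ be distributions on a set $A\subset\mathcal K$ of at most $k$ points. Let $\ell:A\to[0,1]$ be $1$-Lipschitz and $\alpha\in(0,1)$. Then

$$(1-\alpha)\,p(\ell)\le q(\ell)+\frac4\alpha B_R(q\mid p)+\frac{2J+2}T.$$

The second bounds the effect of moving mass.

**Lemma 3.2.** Let $(X_0,X_1)$ take at most $k$ values in $\mathcal K^2$, and let $p_0,p_1$ be its marginals. Then

$$|R(p_1)-R(p_0)|\le\rho\,\big(\mathbb E\|X_1-X_0\|+1/T\big).$$

Polyanskiy and Wu (2016) prove Wasserstein continuity of smoothed entropy at a single scale. Treating the scales separately would put $\log(1/\varepsilon)$ in $\rho$. We obtain its square root by writing the contributions of all scales as one Wiener integral.

### 3.2 Following the regularised work function

Regularised work functions were studied for metrical task systems by Abernethy et al. (2010). We use them with the regulariser $R$.

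> **Algorithm 2: Follow the Regularised Work Function**
>
> 1. Given $\alpha\in(0,1)$, let $\gamma=4/\alpha$ and $\lambda=\gamma\rho$.
> 2. Maintain the work function $W_t$ with cost $\lambda\|x-y\|$.
> 3. In round $t$, let $p_t$ minimise $p(W_t)+\gamma R(p)$ over distributions on $A_t$. Draw $\hat x_t\sim p_t$.

**Theorem 3.3.** Let $\Lambda=(\kappa+\log T)\sqrt{\log T}$. For every selection $u$, Algorithm 2 satisfies

$$(1-\alpha)\,\mathbb E\operatorname{D-Regret}_T\le L_T(u)+\frac{100}\alpha\,\Lambda\,G\bar P(u).$$

The proof is in Appendix B. The choice $\alpha=1/2$ requires no knowledge of the comparator.

**Role of the path length.** When minimisers are not unique, a natural measure of the problem is the shortest path through the approximate minimisers:

$$P_T^*(\xi)=\min\Big\{P_T(u):\ u\in\mathcal K^T,\ \ell_t(u_t)\le\min_{\mathcal K}\ell_t+\xi\text{ for all }t\Big\}.$$

It depends only on the losses, and it is at most $P_T(\nu)$ for every $\xi$-approximate oracle.

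**Corollary 3.4.** There is an absolute constant $C$ with the following properties.

(a) With one call per round to the oracle of (1), an algorithm achieves

$$\mathbb E\operatorname{D-Regret}_T\le C\min\Big\{G\bar P(\nu)+\xi T,\ \ \min_u\big[L_T(u)+(\log T)^{3/2}G\bar P(u)\big]\Big\},$$

where $u$ ranges over sequences with $u_t\in\{\nu_1,\dots,\nu_t\}$.

(b) Algorithm 2 with $\alpha=1/2$, run on a $(D/T)$-net, satisfies for all $\xi\ge0$

$$\mathbb E\operatorname{D-Regret}_T\le2\xi T+C\,(d+\log T)\sqrt{\log T}\;G\big(D+P_T^*(\xi)\big).$$

*Proof.* For (a), consider two strategies: following the oracle, and Algorithm 2 with $\alpha=1/2$ and $S_t=\{\nu_1,\dots,\nu_t\}$. They achieve the two bounds, by (2) and Theorem 3.3. Combine them with the second part of Fact A.1, applied to the losses $\ell_t-\min_{\mathcal K}\ell_t\in[0,GD]$. The additive $O(GD)$ is absorbed because $\bar P\ge D$. For (b), round a shortest path to the net as in Corollary 2.4. ∎

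**Comparison with literature.** Bounds in terms of a shortest path can also be obtained by chasing the sets of minimisers, a reduction used by Bubeck et al. (2019b). For lists of $k$ minimisers, the algorithm of Bubeck et al. (2022) gives $O(k^2)\,G\bar P(u)$ in any metric space. In Euclidean space, Theorem 3.3 reduces $k^2$ to $\log k$, at the price of logarithmic factors in $T$. For convex losses, Sellke (2020) gives $O(d)\,G(D+P_T^*(0))$. The next section shows that this last bound is impossible without convexity.

## 4 Lower Bounds

In this section the learner may be randomised, may observe all past losses in full, and may play anywhere in $\mathcal K$.

**Theorem 4.1.** Let $\mathcal K$ be a Euclidean ball of diameter $D$ in $\mathbb R^d$, and let $P\ge0$. For every learner, the following hold.

(i) If $k\ge2$, there are $G$-Lipschitz losses, a constant list of at most $k$ points, and a selection $u$ with $P_T(u)\le P$, such that

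$$\mathbb E\operatorname{Regret}_T(u)\ge\frac G{32}\min\Big\{DT,\sqrt{\kappa TD(D+P)}\Big\}.$$

(ii) If $k\ge2$, there are such losses, list and selection with $L_T(u)=0$ and

$$\mathbb E\operatorname{D-Regret}_T\ge\frac G{32}\min\{DT,\kappa(D+P)\}.$$

(iii) If $d\ge2$, $P\ge D$, $T\ge324$ and $d(1+P/D)\le\sqrt T$, there are $G$-Lipschitz losses with $P_T^*(0)\le P$ and

$$\mathbb E\operatorname{D-Regret}_T\ge10^{-4}\,d\sqrt{\log T}\;G(D+P).$$

The proof is in Appendix C. Part (i) matches Theorem 2.2 and, with $k=2^d$, Corollary 2.4. Part (ii) shows that the linear dependence on $\kappa$ in Theorem 3.3 is necessary. In the range of part (iii), Corollary 3.4(b) with $\xi=0$ is optimal up to an absolute constant whenever $d\ge\log T$.

Parts (i) and (ii) use the standard random-sign argument. Part (iii) uses a branching curve in the spirit of Laakso graphs (see Lang and Plaut, 2001) and of Alon and Azar (1993).

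## 5 Conclusion

For non-convex Lipschitz losses, the oracle's path can be replaced by the best path through a list of candidates. We determined the minimax regret against such paths, and obtained a bound linear in the path length when the path is nearly optimal.

Two questions remain. *(i)* For fixed $d\ge2$, the factor multiplying the shortest path lies between $\sqrt{\log T}$ and $(\log T)^{3/2}$. What is its exact order? *(ii)* Algorithm 1 takes polynomial time in the list size, but a net can have size exponential in $d$. Algorithm 2 solves a convex programme involving entropies of Gaussian mixtures, and we claim no running time for it. Can Corollaries 2.4 and 3.4(b) be attained with polynomially many calls to an oracle that minimises linearly perturbed sums of losses?

## Structure of the appendix

Appendix A states the standard facts we use. Appendix B proves the results of Section 3, and Appendix C proves the lower bounds.

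## A Technical background

**Fact A.1 (exponential weights; Cesa-Bianchi and Lugosi, 2006, Chapter 2).** Use prior $\pi$ and rate $\eta$, and let $L_i$ be the total loss of expert $i$. If the losses in each round lie in an interval of length $H$, the expected total loss is at most

$$L_i+\eta^{-1}\log(1/\pi_i)+\eta H^2T/8.$$

If the losses lie in $[0,H]$ and $\eta=1/H$, it is at most $(L_i+H\log(1/\pi_i))/(1-e^{-1})$. Adding a common constant to the losses of a round does not change the weights.

**Fact A.2 (Gaussian maxima).** Let $g\sim\mathcal N(0,I_d)$. Let $\zeta$ be the maximum of $\langle e,g\rangle$ over a fixed set of at most $k$ vectors $e$ of norm at most $1$. Then

$$\mathbb P(\zeta>b)\le1/T,\qquad\mathbb E(\zeta-b)_+\le1/T.$$

Indeed, $\mathbb E\zeta\le\min\{\sqrt d,\sqrt{2\log k}\}\le\sqrt{2\kappa}$. For $y\ge0$, Gaussian concentration (Boucheron et al., 2013) gives $\mathbb P(\zeta>b+y)\le e^{-(\sqrt{2\log T}+y)^2/2}\le e^{-y}/T$.

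**Fact A.3 (innovations; Fujisaki et al., 1972).** Let $X$ be a bounded random vector, $\mathsf B$ an independent standard Brownian motion in $\mathbb R^d$, and $Y_s=sX+\mathsf B_s$. Let $M_s=\mathbb E[X\mid Y_{s'},\,s'\le s]$. Then $N_s=Y_s-\int_0^sM_{s'}\,ds'$ is a standard Brownian motion. Also $M_s=\mathbb E[X\mid Y_s]$, because the likelihood of $X=x$ is proportional to $\exp(\langle x,Y_s\rangle-s\|x\|^2/2)$.

## B Proofs for Section 3

For fixed parameters, the densities $p^r$ and their derivatives have Gaussian tails, and $|\log p^r(y)|=O(1+\|y\|^2)$. These bounds are uniform over $r\in[\varepsilon,1]$ and over distributions $p$ on $\operatorname{conv}\mathcal K$. They justify the differentiations under the integral sign below. We use the convention $0/\|0\|=0$.

### B.1 Proof of Lemma 3.1

Let $r_j=2^{-j}$. Draw $X$ from $p$ or from $q$, and write $\mathbb E_p$ or $\mathbb E_q$ accordingly. With $\mathsf B$ an independent Brownian motion, let $Y_j=X+\mathsf B_{\sigma_{r_j}^2}$ for $1\le j\le J$.

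The vector $(Y_1,\dots,Y_{j-1})$ is obtained from $Y_j$ by adding independent noise. So the divergence between the two laws of $(Y_1,\dots,Y_j)$ is $K_j=\operatorname{KL}(q^{r_j}\|p^{r_j})$. By data processing, $\operatorname{KL}(q^r\|p^r)$ is non-increasing in $r$. Integrating over the intervals $[r_j/2,r_j]$ gives

$$\sum_{j=1}^Jr_jK_j\le2B_R(q\mid p).\tag{6}$$

*Decoding.* Let $\tilde X_j$ be the point of $A$ nearest to $Y_j$. Write $Y_j=X+\sigma_{r_j}g$. The inequality $\|\tilde X_j-Y_j\|\le\|X-Y_j\|$ implies

$$\|\tilde X_j-X\|^2\le2\sigma_{r_j}\langle\tilde X_j-X,g\rangle.$$

Given $X$, apply Fact A.2 to the directions $(y-X)/\|y-X\|$ for $y\in A$. It shows that $\|\tilde X_j-X\|\le2\sigma_{r_j}b=r_j$ with probability at least $1-1/T$. Let $\mathcal E$ be the event that this holds for all $j$. Under either law, $\mathcal E$ has probability at least $1-J/T$.

*Approximating the loss from below.* Set $\psi_0=0$ and

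$$e_j=\ell(\tilde X_j)-r_j,\qquad\Delta_j=\min\{4r_j,(e_j-\psi_{j-1})_+\},\qquad\psi_j=\psi_{j-1}+\Delta_j.$$

We always have $0\le\psi_j\le1$. We claim that on $\mathcal E$,

$$\ell(X)-2r_j\le\psi_j\le\ell(X).$$

This holds for $j=0$. On $\mathcal E$ we have $e_j\in[\ell(X)-2r_j,\ell(X)]$, so the claim for $j-1$ gives $e_j-\psi_{j-1}\le2r_{j-1}=4r_j$. Thus $\psi_j=\max\{\psi_{j-1},e_j\}$, which proves the claim for $j$. Since $r_J\le1/T$,

$$p(\ell)\le\mathbb E_p\psi_J+\frac{J+2}T,\qquad\mathbb E_q\psi_J\le q(\ell)+\frac JT.\tag{7}$$

*Changing measure.* The variable $U=\Delta_j/(4r_j)$ lies in $[0,1]$ and is a function of $(Y_1,\dots,Y_j)$. The Donsker–Varadhan inequality, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$-2\alpha\,\mathbb E_qU\le K_j+\log\mathbb E_pe^{-2\alpha U}\le K_j-2\alpha(1-\alpha)\mathbb E_pU.$$

Hence $(1-\alpha)\mathbb E_p\Delta_j\le\mathbb E_q\Delta_j+2r_jK_j/\alpha$. Sum over $j$ and apply (6) and (7). ∎

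### B.2 Proof of Lemma 3.2

Let $V=X_1-X_0$. For $\theta\in[0,1]$, let $p_\theta$ be the law of $X_\theta=X_0+\theta V$, and set $H(\theta)=-R(p_\theta)$. By symmetry it suffices to show that $H'(\theta)\le\rho(\mathbb E\|V\|+1/T)$.

Fix $r$ and let $Y=X_\theta+\sigma_rg$, where $g$ is a standard Gaussian vector independent of $(X_0,X_1)$. Differentiating the Gaussian mixture gives

$$\nabla\log p_\theta^r(Y)=\sigma_r^{-2}\big(\mathbb E[X_\theta\mid Y]-Y\big).$$

Using $\int\partial_\theta p_\theta^r=0$, integration by parts, and $\mathbb E\langle V,g\rangle=0$, we obtain

$$-\frac d{d\theta}\int p_\theta^r\log p_\theta^r=-\mathbb E\langle V,\nabla\log p_\theta^r(Y)\rangle=\sigma_r^{-2}\,\mathbb E\big\langle V,X_\theta-\mathbb E[X_\theta\mid Y]\big\rangle.$$

Apply Fact A.3 to $X_\theta$, with $\mathsf B$ independent of $(X_0,X_1)$. For $s=\sigma_r^{-2}=4b^2/r^2$, the triples $(X_0,X_1,Y_s/s)$ and $(X_0,X_1,Y)$ have the same law. Since $|dr|=bs^{-3/2}ds$,

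$$H'(\theta)=b\int_{s_0}^{s_1}s^{-1/2}\,\mathbb E\langle V,X_\theta-M_s\rangle\,ds,\qquad s_0=4b^2,\quad s_1=4b^2/\varepsilon^2.$$

Now $dN_s=(X_\theta-M_s)\,ds+d\mathsf B_s$. The integral of $s^{-1/2}$ against $\mathsf B$ is centred and independent of $V$. Therefore

$$H'(\theta)=b\,\mathbb E\Big\langle V,\int_{s_0}^{s_1}s^{-1/2}\,dN_s\Big\rangle=b\sqrt{2\log(1/\varepsilon)}\;\mathbb E\langle V,Z\rangle.$$

Here $Z\sim\mathcal N(0,I_d)$, because $N$ is a Brownian motion and $\int_{s_0}^{s_1}ds/s=2\log(1/\varepsilon)$. The vector $Z$ may depend on $V$.

Let $\zeta$ be the maximum of $\langle e,Z\rangle$ over the at most $k$ possible values $e$ of $V/\|V\|$. Since $\|V\|\le1$, we have the pointwise bound

$$\langle V,Z\rangle\le b\|V\|+(\zeta-b)_+.$$

Fact A.2 and $b\ge1$ give the required bound on $H'(\theta)$. ∎

### B.3 Proof of Theorem 3.3

Adding a constant to a loss does not affect the algorithm. We may therefore assume that $\min_{\mathcal K}\ell_t=0$, so that $\ell_t$ takes values in $[0,1]$. Let

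$$\Psi_t(f)=\min_q\{q(f)+\gamma R(q)\},$$

where $q$ ranges over distributions on $A_t$.

*Adding a loss.* The derivative of $R$ at $p$ in the direction $q-p$ is

$$\int_\varepsilon^1\!\!\int(q^r-p^r)\log p^r\,dy\,dr=R(q)-R(p)-B_R(q\mid p).$$

First-order optimality of $p_t$ thus gives, for all $q$,

$$q(W_t)+\gamma R(q)\ge\Psi_t(W_t)+\gamma B_R(q\mid p_t).$$

Add $q(\ell_t)$, apply Lemma 3.1 and minimise over $q$. This yields

$$\Psi_t(W_t+\ell_t)\ge\Psi_t(W_t)+(1-\alpha)p_t(\ell_t)-\frac{2J+2}T.\tag{8}$$

*Changing the list.* Draw $X_1\sim p_{t+1}$, and let $X_0\in A_t$ attain the minimum that defines $W_{t+1}(X_1)$. The pair $(X_0,X_1)$ takes at most $k$ values. Let $q$ be the law of $X_0$. By Lemma 3.2 and $\lambda=\gamma\rho$,

$$\begin{aligned}\Psi_{t+1}(W_{t+1})&=q(W_t+\ell_t)+\lambda\,\mathbb E\|X_1-X_0\|+\gamma R(p_{t+1})\\&\ge q(W_t+\ell_t)+\gamma R(q)-\lambda/T\\&\ge\Psi_t(W_t+\ell_t)-\lambda/T.\end{aligned}\tag{9}$$

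*Summing.* The regulariser takes the same value $R_0$ at every point mass. So $\Psi_1(W_1)=\gamma R_0$ and $\Psi_T(W_T+\ell_T)\le(W_T+\ell_T)(v_T)+\gamma R_0$. Sum (8) and (9), and use (2), (3) and $\bar P(u)\ge1$:

$$(1-\alpha)\sum_tp_t(\ell_t)\le L_T(u)+(2\lambda+2J+3)\bar P(u).$$

Finally, $b^2\le4(\kappa+\log T)$ and $1/\varepsilon\le4T\le T^3$, so $\rho\le4\sqrt6\,\Lambda\le10\Lambda$. Also $2J+3\le7\log_2T\le13\Lambda$. Hence $2\lambda+2J+3\le100\Lambda/\alpha$. ∎

## C Proofs for Section 4

Rescale so that $G=1$ and $\mathcal K$ is the unit ball, with $D=2$. We construct random losses; averaging then gives a fixed sequence with the stated regret. In unused rounds, the loss is zero and the comparator stays still.

A maximal $\frac12$-separated subset of the unit ball of $\mathbb R^n$ has at least $2^n$ points, by comparing volumes. Choose $2^n$ of them and label them $w_\omega$, for $\omega\in\{\pm1\}^n$. We also use McShane's extension theorem: a Lipschitz function from a subset of $\mathcal K$ to $[-1,1]$ extends to $\mathcal K$ with the same Lipschitz constant and range.

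### C.1 Proof of Theorem 4.1(i) and (ii)

Let $n=\min\{d,\lfloor\log_2k\rfloor\}\ge\kappa/2$, and use the points $w_\omega$ as the list. Extend $w_\omega\mapsto\omega_i$ to a $4$-Lipschitz function $\varphi_i:\mathcal K\to[-1,1]$. Set

$$M=1+\lfloor P/D\rfloor,\qquad N=\min\{nM,T\}\ge\min\Big\{\frac{\kappa(D+P)}{4D},T\Big\}.$$

Take $N$ consecutive blocks of $H$ rounds, and group them into at most $M$ phases of at most $n$ blocks. In the $i$-th block of a phase, use the losses

$$\ell_t=\tfrac D8(1-\epsilon_t\varphi_i),$$

where the $\epsilon_t$ are independent uniform signs. Every learner has expected loss $D/8$ in each of these rounds.

During a phase, let the comparator stay at a point $w_\omega$ such that $\omega_i$ is the sign of $\sum\epsilon_t$ over block $i$. Its path length is at most $(M-1)D\le P$. By Khintchine's inequality, the expected regret in each block is at least $\frac D8\sqrt{H/2}$.

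Taking $H=\lfloor T/N\rfloor\ge T/(2N)$ gives total expected regret at least $D\sqrt{NT}/16$. This proves (i). With $H=1$, the comparator has zero loss in every round, and the expected regret is $ND/8$. Since the losses are non-negative, this proves (ii). ∎

### C.2 Proof of Theorem 4.1(iii)

Let $n=d-1$ and $J=\lfloor\frac12\log_{18}T\rfloor\ge1$. Let $\mathcal I$ be the family of $18$-adic subintervals of $[0,1]$ of lengths $18^{-j}$, for $0\le j<J$. For $I\in\mathcal I$ with midpoint $c_I$, define the tent

$$h_I(\tau)=\big(|I|/18-|\tau-c_I|\big)_+.$$

Given labels $\omega=(\omega_I)_{I\in\mathcal I}$ in $\{\pm1\}^n$, define

$$f_\omega(\tau)=\frac1{\sqrt J}\sum_{I\in\mathcal I}h_I(\tau)\,w_{\omega_I},\qquad\Gamma_\omega(\tau)=\big(\tau-\tfrac12,\ f_\omega(\tau)\big).$$

Since $\|f_\omega\|\le1/17$, the curve $\Gamma_\omega$ lies in $\mathcal K$.

*Every curve is short.* Each derivative $h_I'$ has mean zero on $I$ and is constant on the interior of each child of $I$. The functions $h_I'$ are therefore orthogonal in $L^2[0,1]$. Hence

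$$\int_0^1\|f_\omega'\|^2\le\frac1J\sum_I|I|=1,$$

and $\Gamma_\omega$ has length at most $2$.

*The position at $c_I$ determines $\omega_I$.* Suppose that $I'\subsetneq I''$ and that both tents are positive at $\tau$. On $I'$, the function $h_{I''}$ is non-negative and affine with slope $\pm1$. Thus

$$h_{I''}(\tau)\ge|I'|/2-|\tau-c_{I'}|\ge9\,h_{I'}(\tau).$$

The tents that are positive at $c_I$ belong to $I$ and to some of its ancestors. Their heights decrease by a factor of at least $9$ at each step, down to $|I|/18$.

Suppose that $\omega_I\ne\omega_I'$. Let $H\ge|I|/18$ be the largest of these heights at which the two labellings differ. Then

$$\|\Gamma_\omega(c_I)-\Gamma_{\omega'}(c_I)\|\ge\frac H{\sqrt J}\Big(\frac12-2\sum_{l\ge1}9^{-l}\Big)\ge\frac{|I|}{72\sqrt J}=:\delta_I.$$

Consequently, for each $i\le n$ there is a fixed $(2/\delta_I)$-Lipschitz function $\varphi_{I,i}:\mathcal K\to[-1,1]$ such that $\varphi_{I,i}(\Gamma_\omega(c_I))=\omega_{I,i}$ for every labelling $\omega$.

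*The losses.* Draw all signs $\omega_{I,i}$ independently and uniformly. Visit the intervals in increasing order of their midpoints. At $I$, present in turn the $n$ losses

$$\tfrac{\delta_I}2\big(1-\omega_{I,i}\,\varphi_{I,i}\big),\qquad i=1,\dots,n.$$

They are $1$-Lipschitz and non-negative, and they vanish at $\Gamma_\omega(c_I)$. So some path of exact minimisers has length at most $2$. Each loss depends on a single fresh sign, so the learner's expected total loss is

$$n\sum_I\frac{\delta_I}2=\frac{n\sqrt J}{144}.$$

This takes at most $d\,18^J\le d\sqrt T$ rounds.

Repeat the construction independently $M=\lfloor(P+2)/4\rfloor\ge(P+2)/8$ times. Since $dM\le\sqrt T$, this fits in $T$ rounds. The concatenated path of minimisers has length at most $2M+2(M-1)\le P$. Using $n\ge d/2$ and $J\ge\frac14\log_{18}T$, the expected regret is at least

$$\frac{Mn\sqrt J}{144}\ge10^{-4}\,d\,(P+2)\sqrt{\log T}.\qquad∎$$
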